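# When a Perturbed Sample Preserves Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Publishers of microdata often treat each record separately, by sampling, top-coding, rounding or adding noise, and then release the results in random order. We determine the privacy of such a release, table by table, at constant values of $\epsilon$. The answer is a variational formula. Reweight the possible outputs by one function shared by all rows, and let $I(\epsilon)$ be the least relative entropy of a reweighting that favors one private value over another by a factor $e^\epsilon$. Suppose that no output is rare, meaning that the $n$ rows known to the attacker together produce each output at least $N$ times as often as any one row could. Suppose also that $\epsilon=O(1)$ and $\log n\ll\log\frac1\delta=O(N)$. Then the release is $(\epsilon,\delta)$-private if and only if $I(\epsilon)\ge\ln\frac1\delta$, up to an arbitrarily small additive error in $\epsilon$ and relative error in $\ln\frac1\delta$. The errors do not depend on the number of values, the dimension of the records or the form of the noise. Under the same conditions and to the same accuracy, thresholding one weighted count is an optimal attack, pooling two tables gives a failure probability at most the product of theirs, and privacy over finite alphabets can be decided in polynomial time.

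## 1 Introduction

A record in a published sample is protected by the other records that could have produced it. How much protection it gets therefore depends on the table. Chaudhuri and Mishra [4] made this quantitative for an unperturbed sample: if every value occurs often enough, a small sample is private. They left open what happens when the sample is also perturbed, top-coded or rounded, and their analysis does not cover tables of distinct points.

Perturbation changes the nature of the problem. An output may now have come from many different rows, and the likelihood of the release is a sum over all matchings of rows to outputs, that is, a permanent. We ask for the true privacy of such a release, on a given table, at a constant $\epsilon$.

### 1.1 Motivating Examples

An agency samples earnings records, caps them at a fixed amount and randomly rounds each to a neighboring multiple of a thousand. A person with low earnings and a person with high earnings never produce the same published number. Whether they can be told apart depends on the rest of the table.

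A health survey publishes the locations of its respondents, each moved a short random distance. All the true locations are distinct, and the noise alone does not hide a respondent's town. Any privacy comes from the overlap between neighbors, which may differ from one respondent to the next.

### 1.2 The Model

A sanitizer is a family of distributions $P_v$ on an output space, one for each private value $v$. A row with value $v$ emits one draw from $P_v$, independently of the other rows. The draws are published in uniformly random order.

Sampling with frequency $p$ and perturbing by a kernel $M_v$ is the case in which $P_v$ gives a blank symbol $\bot$ with probability $1-p$ and a draw from $M_v$ otherwise. Any sequence of row-by-row steps whose parameters are fixed in advance fits the model.

### 1.3 Privacy

As in [4], the attacker knows every row but one. We call the $n$ known rows the table $T$. The sanitizer is private on $T$ if the release has nearly the same distribution whatever the value of the remaining row. Section 5 allows $c$ unknown rows.

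### 1.4 Discussion

Our formula is built from *tilts*. Multiply the probability of each output $y$ by a weight $z(y)$, and renormalize each row. Every matching of rows to outputs picks up the same product of weights. So the weighted total for the value $v$ and the weighted total for $v'$ are exactly in the ratio $\int z\,dP_v:\int z\,dP_{v'}$. If this ratio is large, and the tilt costs little relative entropy, the attacker has a useful test.

The difficulty is to show that there are no other attacks. One would like to apply Sanov's theorem to the histogram of the release, but this needs a small alphabet. Here no two outputs need coincide, and all $n$ rows may have different distributions, while $\ln\frac1\delta$ may be as small as a multiple of $\ln n$.

Our result has three restrictions.

- Like the part of [4] that allows a constant sampling frequency, it assumes that nothing is rare: each output must be shared by $\Omega(\ln\frac1\delta)$ rows, in the sense of Definition 2.
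- It needs $\delta\le n^{-C}$ for a large constant $C$, which we have not optimized.
- Its error in $\epsilon$ is additive, so it concerns constant $\epsilon$ and not $\epsilon\to0$.

### 1.5 Contributions

**Privacy.** Subject to these restrictions, Theorem 4 shows that the best achievable $\ln\frac1\delta$ is the cost $I(\epsilon)$ of the cheapest tilt that separates two values by a factor $e^\epsilon$. The leading constant is exact. We do not assume that the perturbation is private on its own, or that the distributions $P_v$ have a common component. Theorem 6 treats a fixed number of unknown rows.

**Consequences.** Section 6 shows, under the same restrictions, that threshold tests are optimal attacks, that failure probabilities multiply when tables are pooled, and that privacy can be audited in polynomial time. It also answers the question of [4] about noise. If the noise leaves no rare outputs, any fixed fraction $p<1$ of the table can be released at any fixed $\epsilon>0$, even when all rows are distinct.

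## 2 Related Work

We separate work on privacy from the sources of our technique.

### 2.1 Sampling and Shuffling

After [4], Li, Qardaji and Su [12] and Gehrke et al. [9] showed that sampling followed by suitable $k$-anonymous or crowd-blending mechanisms is differentially private. These are sufficient conditions, based on groups of rows that the mechanism treats alike.

Our sanitizers are the single-message protocols of the shuffle model [7]. The privacy blanket [2] and the clone technique [8] bound their privacy on the worst table, using a part of the output distribution that all rows share. In the examples above the only shared part is $\bot$. Takagi and Liew [17] evaluate the blanket bound asymptotically for a fixed randomizer and $\epsilon=O(\sqrt{\log n/n})$, and determine when it matches a lower bound.

Two papers on specific tables are closest to ours. Shvets [15] treats two input values and a fixed finite output alphabet with full support. He shows that the likelihood ratio is nearly linear in the histogram, and finds the privacy curve for $\epsilon$ of order $n^{-1/2}$. Han and Niles-Weed [11] bound the total variation distance between neighboring releases for general families of finite $\chi^2$ diameter. Neither determines $\delta$ at constant $\epsilon$.

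### 2.2 Large Deviations

Our lower bound is the usual exponential change of measure. Our upper bound uses superadditivity of relative entropy, as in Csiszár's treatment of Sanov's theorem [5]. Its conclusion resembles the mean-field theorems of nonlinear large deviations [1, 3, 6]. Those theorems require control of the gradients of the function under study, which we do not have for a ratio of permanents.

Instead we reveal random rows until a potential stops growing. This idea comes from the pinning lemma [13, 14]. Lemma 3 follows the idea of spectral sparsification [16], and the net in Theorem 9 is the perceptron covering argument of Zhang [19]. To our knowledge, the use of the exchange identity (4) to produce a single tilt is new.

## 3 Preliminaries

Let $\mathcal V$ be the set of values and $\mathcal Y$ the measurable space of outputs. The table is $T=(x_1,\dots,x_n)$ with $n\ge2$, and $P_l$ abbreviates $P_{x_l}$. For a sequence $V$ of values, $Q_V$ is the law of the release when rows with these values are added to $T$.

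### 3.1 Privacy Definition

**Definition 1** *The sanitizer is $(c,\epsilon,\delta)$-private on $T$ if $Q_V(\mathcal A)\le e^\epsilon Q_{V'}(\mathcal A)+\delta$ for all $V,V'\in\mathcal V^c$ and all events $\mathcal A$. A* threshold test *is an event $\{\sum_jf(y_j)>t\}$, where $f$ is bounded and the sum is over the released outputs.*

### 3.2 Some Notation

We write $Pf=\int f\,dP$, and
$$\Lambda=\sum_{l=1}^nP_l,\qquad \sigma^2(h)=\sum_{l=1}^n\mathrm{Var}_{P_l}h.$$

**Definition 2** *The* crowd size *of $T$ is the largest $N$ such that $NP_v\le\Lambda$ for every $v\in\mathcal V$.*

Always $N\le n$. For unperturbed sampling, $N$ is the number of occurrences of the least frequent value.

**Definition 3** *A* tilt *is a bounded measurable function $z$ on $\mathcal Y$ with $\inf z>0$. Let $P^z$ have density $z/Pz$ with respect to $P$. The* cost *of $z$ is $\sum_l\mathrm{KL}(P_l^z\|P_l)$. We say that $z$ has* spread at least $\epsilon$ *if $P_vz\ge e^\epsilon P_{v'}z$ for some values $v,v'$. Let $I(\epsilon)\in[0,\infty]$ be the infimum of the costs of such tilts.*

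Put $\varphi(t)=t\ln t-t+1$ and $\mathrm{Ent}_Pz=Pz\cdot\mathrm{KL}(P^z\|P)$. We use three elementary facts:
$$\mathrm{Ent}_Pz=\min_{a>0}\,aP\varphi(z/a),\quad\text{attained at }a=Pz,\tag{1}$$
$$\frac{\mathrm{Var}_Pz}{2\sup z}\le\mathrm{Ent}_Pz\le\frac{\mathrm{Var}_Pz}{Pz},\tag{2}$$
$$(s-B)_+\le\frac{\varphi(s)}{\ln B-1}\qquad(s\ge0,\ B>e).\tag{3}$$
Adding a positive constant to $z$ replaces each $P_l^z$ by a mixture of $P_l^z$ and $P_l$, so it does not increase the cost.

## 4 $(1,\epsilon,\delta)$-privacy

Our main result is the following.

**Theorem 4** *For every $K\ge1$ and $\eta\in(0,\frac12]$ there is a constant $C$ such that the following holds for every sanitizer and table. Let $\eta\le\epsilon\le K$ and $\delta=e^{-L}$, where*
$$C\ln n\le L\le KN.$$

*(a) If $I(\epsilon)\ge(1+\eta)L$, then for all $v,v'$ the likelihood ratio of $Q_v$ to $Q_{v'}$ exceeds $e^{\epsilon+\eta}$ with $Q_v$-probability at most $\delta$. In particular, the sanitizer is $(1,\epsilon+\eta,\delta)$-private on $T$.*

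*(b) If $I(\epsilon)\le(1-\eta)L$, then a threshold test violates $(1,\epsilon-\eta,\delta)$-privacy on $T$.*

Factors of $n^{O(1)}$ in $\delta$ can be absorbed into $\eta$. So when there are polynomially many values, a union bound gives (a) for all pairs at once, as the definition in [4] requires.

Each part involves only the values in $T$ and one further pair. We therefore assume in the proofs that $\mathcal V$ is finite. Since $n\ge N\ge L/K$, taking $C$ large makes $L$, $N$ and $n/\ln n$ as large as we need.

Here is the idea of (a). Suppose that a privacy breach has probability more than $e^{-L}$. Conditioning on it multiplies the law of row $l$ by some density $s_l$, at total cost at most $L$. These densities are cheap, but they differ from row to row. On the other hand, let $z(y)$ be the probability of a breach given that the unknown row emits $y$. This single function has large spread, but no evident bound on its cost. We show that after a small random set of rows is revealed, $z/P_lz$ and $s_l$ nearly agree. We call such a situation *good*. Lemma 5 turns a good situation into a cheap tilt, and Lemma 7 shows that one occurs.

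### 4.1 The Attack

**Lemma 1.** *Let $N\ge L/K$, $\epsilon\le K$ and $0<\eta'\le\frac12$. There is $B=B(K,\eta')$ with the following property. If $z$ has spread at least $\epsilon$ and cost at most $L$, then some tilt $\tilde z\le B$ satisfies $P_x\tilde z\in[e^{-K}/2,1]$ for all values $x$, has spread at least $\epsilon+\ln(1-\eta')$, and has cost at most $\mathrm{cost}(z)/(1-\eta')$.*

*Proof.* Add a constant to $z$ and rescale, so that $\max_xP_xz=1$ and $\min_xP_xz=e^{-\epsilon}$. Put $a_l=P_lz$ and $\tilde z=\min(z,B)$. By (3),
$$P_x(z-B)_+\le\frac1N\sum_lP_l(z/a_l-B)_+\le\frac K{\ln B-1}.$$
Choose $B$ so that this is at most $\eta'e^{-K}$. Then $P_x\tilde z\ge(1-\eta')P_xz$ for every $x$. Also $\varphi(\tilde z/a_l)\le\varphi(z/a_l)$, so (1) with $a=a_l$ gives the bound on the cost. □

*Proof of Theorem 4(b).* Apply Lemma 1 with $\eta'=\eta/10$ to a tilt of spread at least $\epsilon$ and cost at most $(1-0.9\eta)L$. We obtain $\tilde z$ of cost at most $(1-\eta/2)L$, and values with $P_v\tilde z\ge(1-\eta')e^\epsilon P_{v'}\tilde z$.

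Let $Z$ be the product of $\tilde z$ over the $n+1$ outputs, and let $\mu=Q_vZ$. By independence, $Q_{v'}Z\le e^{-\epsilon}\mu/(1-\eta')$.

Reweight the joint law of the outputs by $Z/\mu$. They remain independent, with laws $P_v^{\tilde z},P_1^{\tilde z},\dots,P_n^{\tilde z}$. Now $\ln(Z/\mu)$ is a sum of terms $\ln t$, where $t=\tilde z/P_x\tilde z\le2Be^K$. The term of the unknown row is at most a constant. The others have total mean $\mathrm{cost}(\tilde z)$. Their total variance is $O(L)$, because $t\ln^2t=O(\varphi(t))$ on $[0,2Be^K]$.

Put $b=\mu e^{(1-\eta/4)L}$. By Chebyshev's inequality, $Z\le b$ with reweighted probability at least $1-\eta'$. Thus $Q_v\min(Z,b)\ge(1-\eta')\mu$, and
$$\int_0^b\big[Q_v(Z>t)-e^{\epsilon-\eta}Q_{v'}(Z>t)\big]dt\ \ge\ \mu\Big(1-\eta'-\frac{e^{-\eta}}{1-\eta'}\Big)\ \ge\ \frac{\eta\mu}4 .$$
For some $t$ the integrand is at least $\frac\eta4e^{-(1-\eta/4)L}>\delta$. The event $\{Z>t\}$ is a threshold test with $f=\ln\tilde z$. □

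### 4.2 Two Properties of the Table

Define the Hilbert seminorm $\|h\|^2=\sigma^2(h)+L(P_1h)^2$, and let $C_1=\lceil10Ke^{2K}\rceil$.

**Lemma 2.** *If $I(K)\ge L$ and $N\ge L/K$, then for every bounded $h$ and every row $l$,*
$$\mathrm{Var}_{P_l}h\le\frac{C_1}L\sigma^2(h),\qquad(P_lh)^2\le\frac{C_1}L\|h\|^2.$$

*Proof.* Take the smallest interval that contains all the means $P_xh$. Let $\ell$ be its length, and let $d(y)$ be the distance from $h(y)$ to it. For every $x$,
$$P_xd^2\le\Lambda d^2/N\le K\sigma^2(h)/L.$$

We claim that $\ell^2\le K\sigma^2(h)/(a^2L)$, where $a=e^{-K}/2$. We may assume that the interval is $[0,1]$ and that $K\sigma^2(h)/L\le a^2$. Let $z$ be $a$ plus the clipping of $h$ to $[0,1]$. Clipping changes each mean by at most $a$, so $\max_xP_xz\ge1$ and $\min_xP_xz\le2a$. Thus $z$ has spread at least $K$. By (2), $L\le\mathrm{cost}(z)\le\sigma^2(h)/a^2$, which proves the claim.

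Finally, $\mathrm{Var}_{P_l}h\le2P_ld^2+2\ell^2$ and $(P_lh)^2\le2(P_1h)^2+2\ell^2$. □

For the rest of this section we assume the hypotheses of (a), so Lemma 2 applies. Let $l_1,\dots,l_n$ be a uniformly random ordering of the rows, and let $S_k=\{l_1,\dots,l_k\}$. A constant $\tau\le1/40$ will be chosen in Lemma 5. The constant $C$ is chosen last.

**Lemma 3.** *There is a set $\mathcal O\subseteq\mathcal Y$, depending only on the ordering, such that $\Pr[y\in\mathcal O]\le n^{-3}$ for every $y$, and for all $k\le\tau n$:*

1. *$\sum_{l\in S_k}P_lh\le2\tau\Lambda h+\Lambda(h1_{\mathcal O})$ whenever $h\ge0$;*
2. *$\sum_{l\in S_k}\mathrm{Var}_{P_l}h\le20\tau\sigma^2(h)+2b^2\Lambda(\mathcal O)$ whenever $h$ takes values in an interval of length $b$.*

*Proof.* We use the matrix Chernoff bound [18, Theorem 1.1]: if independent positive semidefinite $d\times d$ matrices have norm at most $\rho$ and their means sum to $\tau$ times the identity, then their sum has norm at least $2\tau$ with probability at most $de^{-\tau/(3\rho)}$.

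Let $S=S_{\lfloor\tau n\rfloor}$. An independent sample of rows with frequency $\tau$ has size at least $|S|$ with probability at least $\frac12$. So the bound also applies to sums over $S$, with an extra factor 2.

Choose densities $w_l=dP_l/d\Lambda$ that lie in $[0,1/N]$ and sum to 1 everywhere. Their span $\mathcal H$ has dimension at most $n$. Apply the bound to the forms $\mathrm{Var}_{P_l}$ on $\mathcal H$, modulo the kernel of $\sigma^2$ and with $\sigma^2$ as the inner product. By Lemma 2,
$$\sum_{l\in S}\mathrm{Var}_{P_l}\le2\tau\sigma^2\quad\text{on }\mathcal H,$$
except with probability $2ne^{-\tau L/(3C_1)}$. If this fails, put $\mathcal O=\mathcal Y$, which makes both claims trivial. Otherwise put $\mathcal O=\{y:\sum_{l\in S}w_l(y)>2\tau\}$. For a fixed $y$, that inequality has probability at most $2e^{-\tau N/3}$. This gives the probability bound, and claim 1 is immediate.

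For claim 2, put $\bar h=\sum_l(P_lh)w_l\in\mathcal H$. Jensen's inequality gives $\Lambda(h-\bar h)^2\le\sigma^2(h)$, and hence $\sigma^2(\bar h)\le4\sigma^2(h)$. Now sum
$$\mathrm{Var}_{P_l}h\le2P_l(h-\bar h)^2+2\mathrm{Var}_{P_l}\bar h$$
over $S$, using claim 1 and $|h-\bar h|\le b$ for the first term. □

### 4.3 Revealing Rows

Suppose that (a) fails for $v,v'$. The event $\mathcal A$ that the likelihood ratio exceeds $e^{\epsilon+\eta}$ is symmetric in the $n+1$ outputs, and $Q_v(\mathcal A)>e^{-L}$. Put $L'=(1+\eta/4)L$ and $F=\max(1_{\mathcal A},e^{-L'})$. Then
$$Q_{v'}F\le(e^{-\epsilon-\eta}+e^{-\eta L/4})Q_vF\le e^{-\epsilon-\eta/2}Q_vF.$$

Draw $Y_l\sim P_l$, independently of each other and of the ordering. Let $\mathcal F_k$ record $l_1,\dots,l_k$ and the outputs of these rows. Integrate out the other rows to define
$$z_k(y)=\mathbb E[F(y,Y_1,\dots,Y_n)\mid\mathcal F_k],\qquad m_k=\max_xP_xz_k.$$
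Then $z_k$ is a martingale, $m_k$ is a submartingale, and $e^{-L'}\le m_k\le\Lambda z_k$.

For $l\notin S_k$, let $z_k^{l,y}$ be the function that $z_{k+1}$ equals when $l_{k+1}=l$ and $Y_l=y$. Exchanging two arguments of the symmetric function $F$ gives
$$P_lz_k^{l,y}=z_k(y).\tag{4}$$

Let $x^*$ be the first value attaining $m_k$, and put $s_l(y)=P_{x^*}z_k^{l,y}/m_k$. Consider $P_{x^*}F(\cdot,Y)/m_k$ as a function of the unrevealed outputs. It is a probability density bounded by $e^{L'}$, and its marginal densities are the $s_l$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, so
$$\sum_{l\notin S_k}P_l\varphi(s_l)\le L'.\tag{5}$$

We need an upper bound on $m_k$ whose conditional mean grows slowly along every history. Put $W=2\lfloor\tau n/(40\ln n)\rfloor$ and $\lambda=1/W$, and let
$$u_k=\sum_{i\ge0}\lambda(1-\lambda)^i\,\mathbb E[m_{\min(k+i,n)}\mid\mathcal F_k].$$
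Then $m_k\le u_k\le\Lambda z_k$, and for $k<n$,
$$u_k=\lambda m_k+(1-\lambda)\mathbb E[u_{k+1}\mid\mathcal F_k].\tag{6}$$
It follows that $u_k$ is a submartingale, that $m_0\le\mathbb Eu_k\le nm_0$, and that
$$u_k\le\mathbb E[u_j\mid\mathcal F_k]\le4u_k\qquad(k\le j\le k+W).\tag{7}$$
Both $z_k$ and $u_k$ depend on the ordering only through the set $S_k$.

For $l\notin S_k$, measure the disagreement between $z_k$ and $s_l$ by
$$\Delta_l=z_k-(P_lz_k)s_l,\qquad D_l=\min\Big(\frac{\Delta_l^2}{u_ks_l},\,|\Delta_l|\Big).$$
We track three error terms:
$$X_k=\sum_{l\notin S_k}P_lD_l,\qquad G_k=(n-k)\big(\mathbb E[m_{k+1}\mid\mathcal F_k]-m_k\big),\qquad J_k=\Lambda\big((z_k+u_k)1_{\mathcal O}\big).$$
For a constant $A>e$, chosen in Lemma 7, we also track an energy and a tail mass:
$$H_k=\sigma^2\big(\min(z_k,Au_k)\big)/u_k,\qquad U_k=\Lambda(z_k-Au_k)_+ .$$

**Lemma 4.** *For $k\le\tau n$ and $B>e$ we have $\mathbb EJ_k\le m_0$, and*
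$$\Lambda(z_k-Bm_k)_+\le2G_k+2J_k+\frac{3Lm_k}{\ln B-1},\tag{8}$$
$$H_k\le8A^2Lu_k+4AX_k+4A^2J_k.\tag{9}$$

*Proof.* Given the ordering, $z_k(y)$ has mean $z_0(y)$, and $u_k$ has mean at most $\Lambda z_0\le nm_0$. So $\mathbb EJ_k\le n^{-3}(n+n^2)m_0\le m_0$.

For $l\notin S_k$, put $e_l(y)=\max_xP_xz_k^{l,y}-m_ks_l(y)\ge0$. Then $\sum_{l\notin S_k}P_le_l=G_k$, and (4) gives $z_k\le m_ks_l+e_l$. By (3) and (5),
$$\sum_{l\notin S_k}P_l(z_k-Bm_k)_+\le G_k+\frac{L'm_k}{\ln B-1}.$$
Claim 1 of Lemma 3 accounts for the revealed rows and gives (8).

For (9), write $u=u_k$ and $a=P_lz_k\le u$. We claim that for $l\notin S_k$,
$$\big(\min(z_k,Au)-a\big)^2\le3A^2u^2\varphi(s_l)+2AuD_l .$$
Where $s_l>2$, the left side is at most $A^2u^2$ and $\varphi(s_l)>\frac13$. Where $s_l\le2$, it is at most $2u^2(s_l-1)^2+2\min(|\Delta_l|,Au)^2$. Here $(s_l-1)^2\le4\varphi(s_l)$ and $\min(|\Delta_l|,Au)^2\le AuD_l$, which proves the claim.

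By (5), the unrevealed rows contribute at most $3A^2L'u+2AX_k$ to $H_k$. By claim 2 of Lemma 3, the revealed rows contribute at most $H_k/2+2A^2J_k$. □

### 4.4 Good Outcomes

**Definition 5** *An outcome is* $\xi$-good at time $k$ *if*
$$P_{v'}z_k\le e^{-\epsilon-\eta/4}m_k,\qquad u_k\le100m_k/\eta,\qquad X_k+G_k+J_k\le\xi Lm_k.$$

**Lemma 5.** *There are $\tau,\xi>0$, depending only on $K$ and $\eta$, such that a $\xi$-good outcome at a time $k\le\tau n$ yields a tilt of spread at least $\epsilon$ and cost less than $(1+\eta)L$.*

*Proof.* All quantities in Definition 5 scale linearly with $F$, and the $s_l$ do not change. So we may normalize $m_k=1$. Write $z=z_k$, $\eta'=\eta/20$ and $\gamma=\eta'e^{-K}$.

By (8) and $N\ge L/K$, we can fix $B=B(K,\eta)$ so that, for all small enough $\xi$,
$$P_x(z-B)_+\le\eta'\gamma\quad\text{for every }x.$$
Put $\tilde z=\min(z,B)+\gamma$. Then $P_{x^*}\tilde z\ge1$ and $P_{v'}\tilde z\le e^{-\epsilon-\eta/4}+\gamma\le e^{-\epsilon}$. So $\tilde z$ has spread at least $\epsilon$.

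*Unrevealed rows.* Fix $l\notin S_k$, and put $a=P_lz\le1$,
$$t=\frac{\tilde z}{a+\gamma},\qquad t^*=\frac{\min(as_l,B)+\gamma}{a+\gamma}.$$
Both functions take values in $[\gamma/2,B']$, where $B'=(B+\gamma)/\gamma$. We claim that, for some $C'=C'(K,\eta)$,
$$\varphi(t)\le(1+\eta')\varphi(s_l)+C'D_l.\tag{10}$$
Where $s_l>B'$, we simply have $\varphi(t)\le\varphi(s_l)$. Elsewhere, $t^*$ lies between $1$ and $s_l$, so $\varphi(t^*)\le\varphi(s_l)$. Moreover,
$$\gamma^2(t-t^*)^2\le\min(|\Delta_l|,B)^2\le(100B'/\eta)D_l .$$
Since $\sqrt\varphi$ is Lipschitz on $[\gamma/2,B']$, (10) follows.

We have $P_lt\ge1-\eta'$. So (1) gives $\mathrm{KL}(P_l^{\tilde z}\|P_l)\le P_l\varphi(t)/(1-\eta')$. By (5) and (10), the unrevealed rows cost at most
$$\frac{(1+\eta')L'+C'\xi L}{1-\eta'}.$$

*Revealed rows.* By (2), these cost at most $\gamma^{-2}\sum_{l\in S_k}\mathrm{Var}_{P_l}\tilde z$, and $\sigma^2(\tilde z)\le2(B+1)^2\mathrm{cost}(\tilde z)$. Also $\Lambda(\mathcal O)\le J_k\le\xi L$. Choose $\tau=\eta'\gamma^2/(40(B+1)^2)$. By Lemma 3, the revealed rows cost at most
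$$\eta'\,\mathrm{cost}(\tilde z)+2B^2\gamma^{-2}\xi L.$$

Finally, $(1+\eta')(1+\eta/4)/(1-\eta')^2\le1+\eta/2$. So $\mathrm{cost}(\tilde z)<(1+\eta)L$ once $\xi$ is small enough. □

It remains to find a good outcome. By (4), revealing row $l$ forces $P_lz$ to jump. If the other means do not follow it, the shape of $z$ changes, and by Lemma 2 this takes a large amount of energy. The next lemma uses this to bound the disagreement at one time by the energy at a later time.

**Lemma 6.** *Let $C_2=128(C_1+2)$ and $\tau n/2\le j\le\tau n$. Put*
$$\beta=\frac{C_2n}W\Big(\frac{\mathbb EH_j}L+\mathbb Eu_j\Big).$$
*There is a time $k\in[j-W,\,j-W/2]$ with $\mathbb EG_k\le\beta$ and $\mathbb EX_k\le\beta+\frac8\tau\mathbb EU_j$.*

*Proof.* For $j-W\le k\le j$, define the nonnegative martingales
$$\tilde u_k=\mathbb E[u_j\mid\mathcal F_k],\qquad z_k^\flat=\mathbb E[\min(z_j,Au_j)\mid\mathcal F_k],\qquad z_k^\sharp=z_k-z_k^\flat.$$
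For any martingale $h_k$ and any Hilbert seminorm, expanding the square gives
$$\mathbb E\Big[\tilde u_{k+1}\Big\|\frac{h_{k+1}}{\tilde u_{k+1}}-\frac{h_k}{\tilde u_k}\Big\|^2\,\Big|\,\mathcal F_k\Big]=\mathbb E\Big[\frac{\|h_{k+1}\|^2}{\tilde u_{k+1}}\,\Big|\,\mathcal F_k\Big]-\frac{\|h_k\|^2}{\tilde u_k}.\tag{11}$$

With $l=l_{k+1}$, and with $x^*$ chosen at time $k$, put
$$\theta_k=\Big|\frac{P_lz^\flat_{k+1}}{\tilde u_{k+1}}-\frac{P_lz^\flat_k}{\tilde u_k}\Big|,\qquad\theta_k'=\Big|\frac{P_{x^*}z_{k+1}}{\tilde u_{k+1}}-\frac{m_k}{\tilde u_k}\Big|.$$
We bound three sums over $j-W\le k<j$.

- By Lemma 2 and (11) applied to $z^\flat$, we have $\sum_k\mathbb E[\tilde u_{k+1}\theta_k^2]\le C_1(\mathbb EH_j/L+\mathbb Eu_j)$.
- The scalar case of (11) gives $\mathbb E[\tilde u_{k+1}\theta_k'^2]\le\mathbb E[m_{k+1}^2/\tilde u_{k+1}-m_k^2/\tilde u_k]$. So these terms sum to at most $\mathbb Eu_j$.
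- The terms $\mathbb E[m_{k+1}-m_k]$ sum to at most $\mathbb Eu_j$.

All terms are nonnegative. Hence some $k\in[j-W,j-W/2]$ satisfies
$$\mathbb E\big[\tilde u_{k+1}(\theta_k^2+\theta_k'^2)\big]+\mathbb E[m_{k+1}-m_k]\le\frac\beta{64n}.\tag{12}$$
In particular $\mathbb EG_k\le\beta$.

Fix this $k$. Write $s=s_l(Y_l)$, so that $P_{x^*}z_{k+1}=m_ks$. Put
$$a=P_lz_k^\flat\le m_k,\qquad b=P_lz^\flat_{k+1}\le m_{k+1},\qquad\rho=\min(b,m_ks)-as.$$
By (4), $\Delta_l(Y_l)=P_lz_{k+1}-sP_lz_k$. Thus $\Delta_l(Y_l)=\rho+\rho'$, where
$$|\rho'|\le(m_{k+1}-m_ks)+P_lz^\sharp_{k+1}+sP_lz^\sharp_k .$$

We bound $\rho$ in two ways. First,
$$b-as=\tilde u_{k+1}\Big(\frac b{\tilde u_{k+1}}-\frac a{\tilde u_k}\Big)-\frac a{m_k}\,\tilde u_{k+1}\Big(\frac{m_ks}{\tilde u_{k+1}}-\frac{m_k}{\tilde u_k}\Big),$$
so $|\rho|\le|b-as|\le\tilde u_{k+1}(\theta_k+\theta'_k)$.

Second, $|\rho|\le2\tilde u_ks(\theta_k+\theta_k')$. Indeed, if $\theta_k'\le m_k/(2\tilde u_k)$, then $\tilde u_{k+1}\le2\tilde u_ks$ and the first bound applies. Otherwise $|\rho|\le m_ks\le2\tilde u_ks\theta_k'$.

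Multiplying the two bounds and using (7),
$$\frac{\rho^2}{u_ks}\le16\,\tilde u_{k+1}(\theta_k^2+\theta_k'^2).$$
According to whether $|\rho'|\le|\rho|$ or not, $D_l(Y_l)$ is at most $4\rho^2/(u_ks)$ or at most $2|\rho'|$. So
$$D_l(Y_l)\le64\,\tilde u_{k+1}(\theta_k^2+\theta_k'^2)+2|\rho'|.$$

Now take expectations in the bound on $\rho'$. The first term has mean $\mathbb E[m_{k+1}-m_k]$. The second has mean $\mathbb EP_{l_{k+1}}z_j^\sharp$. This is at most $\mathbb EU_j/j$, because $l_{k+1}$ is uniform on $S_j$ given $S_j$ and the outputs. The third has mean at most $\mathbb EU_j/(n-k)$, because $P_ls_l=1$ and $\mathbb E\Lambda z_k^\sharp=\mathbb EU_j$.

Since $\mathbb EX_k=(n-k)\mathbb ED_l(Y_l)$, (12) gives $\mathbb EX_k\le\beta+(2n/j+2)\mathbb EU_j$. This is at most $\beta+\frac8\tau\mathbb EU_j$. □

**Lemma 7.** *Given $\tau$ and $\xi$, if $A$ and then $C$ are large enough, there is a $\xi$-good outcome at some time $k\le\tau n$.*

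*Proof.* Start at $j_0=\lfloor\tau n\rfloor$ and apply Lemma 6 repeatedly. This gives times $j_0>j_1>\dots>j_r$ with $r=\lfloor8\ln n\rfloor$. By the choice of $W$, all are at least $\tau n/2$.

Let a bar denote the expectation at time $j_i$ divided by $L\,\mathbb Eu_{j_i}$. Put
$$\kappa=\frac{4C_2n}{WL}\le\frac{160C_2}{\tau C},\qquad\alpha=\frac3{\ln A-1}+\frac2L.$$
By Lemmas 4 and 6 and by (7), we have $\bar J_i\le1/L$ and
$$\bar G_{i+1}\le\kappa(1+\bar H_i),\qquad\bar X_{i+1}\le\kappa(1+\bar H_i)+\frac{32}\tau\bar U_i,$$
$$\bar U_{i+1}\le2\bar G_{i+1}+\alpha,\qquad\bar H_{i+1}\le12A^2+4A\bar X_{i+1}.$$

Let $\Gamma=512A/\tau$, $C_3=13A^2+\Gamma$ and $\Phi_i=1+\bar H_i+\Gamma\bar U_i$. Take $A$ and $C$ large enough that $\alpha\le1$ and $(4A+2\Gamma)\kappa\le\frac14$. Then
$$\Phi_{i+1}\le C_3+\Phi_i/4.$$
Since $H_k\le nA^2u_k$ and $U_k\le nu_k$, we have $\Phi_0\le nC_3$. So $\Phi_i\le3C_3$ for $i\ge\ln n$. For $i\ge\ln n+2$, it follows that
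$$\bar X_i+\bar G_i+\bar J_i\le6\kappa C_3+\frac{32}\tau(6\kappa C_3+\alpha)+\frac1L\le\frac{\eta\xi}{80},\tag{13}$$
where the last step holds if we choose first $A$ and then $C$ large.

Next we find such an $i$ with $\mathbb Eu_{j_i}\le8\,\mathbb Em_{j_i}$. Suppose that this fails for some $i<r$. By (7) and the monotonicity of $\mathbb Em_k$, we have $\mathbb Em_k\le\mathbb Eu_k/2$ throughout $[j_{i+1},j_i]$. Then (6) gives $\mathbb Eu_{k+1}\ge(1+\lambda/2)\mathbb Eu_k$ on this interval, and so $\mathbb Eu_{j_i}\ge\frac54\mathbb Eu_{j_{i+1}}$. As $\mathbb Eu_k$ increases by a factor of at most $n$ in all, this happens at most $5\ln n$ times. Hence some $k=j_i$ satisfies both (13) and $\mathbb Eu_k\le8\,\mathbb Em_k$.

For this $k$, we have $\mathbb EP_{v'}z_k=Q_{v'}F$ and $Q_vF\le\mathbb Em_k$. Therefore
$$\mathbb E\big[m_k-e^{\epsilon+\eta/4}P_{v'}z_k\big]\ge\frac\eta5\,\mathbb Em_k>\mathbb E\Big[\frac{\eta u_k}{100}+\frac{X_k+G_k+J_k}{\xi L}\Big].$$
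On some outcome the quantity inside the left expectation exceeds the one inside the right. That outcome is $\xi$-good. □

*Proof of Theorem 4(a).* If (a) failed, Lemmas 5 and 7 would give $I(\epsilon)<(1+\eta)L$, contrary to the hypothesis. □

## 5 $(c,\epsilon,\delta)$-privacy

With several unknown rows the same function $I$ gives the answer, and the usual factor $c$ in $\epsilon$ cannot be improved.

**Theorem 6** *Fix $c$, and assume the conditions of Theorem 4, with $C$ also depending on $c$. If $I(\epsilon)\ge(1+\eta)L$, the sanitizer is $(c,c(\epsilon+\eta),\delta)$-private on $T$. If $I(\epsilon)\le(1-\eta)L$, a threshold test violates $(c,c(\epsilon-\eta),\delta)$-privacy on $T$.*

*Proof.* Apply Theorem 4(a) with $2K$, $\eta/3$ and $(1+\eta/3)L$ in place of $K$, $\eta$ and $L$. Change the unknown rows one at a time. At each step, inserting the outputs of the other $c-1$ unknown rows at random positions is post-processing. The total additive error is at most $ce^{c(K+1)}e^{-(1+\eta/3)L}\le\delta$.

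For the second claim, repeat the proof of Theorem 4(b) with $V=(v,\dots,v)$ and $V'=(v',\dots,v')$. There are now $c$ terms from unknown rows, each at most a constant. The quantity $e^{-\eta}/(1-\eta')<1$ is replaced by its $c$th power, which only helps. □

## 6 Using the Formula

**Corollary 7** *For every $K\ge1$ and $\eta\in(0,\frac12]$ there is $C$ such that the following hold for $0\le\epsilon\le K$.*

1. *Let $C\ln n\le\ln\frac1\delta\le KN$. If no threshold test violates $(1,\epsilon,\delta)$-privacy on $T$, then the sanitizer is $(1,\epsilon+\eta,\delta^{1-\eta})$-private on $T$.*
2. *For $i=1,2$, let the sanitizer be $(1,\epsilon,\delta_i)$-private on a table $T_i$ with at least two rows and crowd size $N_i$. Suppose $C\ln n\le\ln\frac1{\delta_i}\le KN_i$, where $n$ is the total number of rows. Then it is $(1,\epsilon+\eta,(\delta_1\delta_2)^{1-\eta})$-private on the union of the tables.*

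*Proof.* Use Theorem 4 with $K+1$ and $\eta/3$. Part (b) gives $I(\epsilon+\eta/3)\ge(1-\eta/3)\ln\frac1\delta$, and part (a) then gives the first claim.

For the second, the spread of a tilt does not depend on the table, and its cost is additive over rows. So $I$ for the union is at least the sum of the two values of $I$. The crowd size of the union is at least $N_1+N_2$. Now argue as before. □

We next return to sampling. Let $\mathrm{kl}(q\|p)$ be the relative entropy between coins of biases $q$ and $p$. Without noise, a tilt changes the sampling frequency of each value $v$ to some $q_v$, and $P_vz$ is proportional to $1/(1-q_v)$. If $v$ occurs $n_v$ times, then
$$I(\epsilon)=\inf\big\{n_v\,\mathrm{kl}(q\|p)+n_{v'}\,\mathrm{kl}(q'\|p)\ :\ v\ne v',\ 1-q'\ge e^\epsilon(1-q)\big\}.$$
With noise, crowds that merely overlap still give an exponent proportional to their size.

**Observation 8** *Sample with frequency $p\in(0,1)$ and perturb by a kernel satisfying $NM_v\le\sum_lM_{x_l}$ for all $v$. Then $I(\epsilon)\ge N\beta(p,\epsilon)$ for $\epsilon>0$, where*
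$$\beta(p,\epsilon)=\inf_{1-q'=e^\epsilon(1-q)}\max\big(\mathrm{kl}(q\|p),\,e^{-\epsilon}\mathrm{kl}(q'\|p)\big)>0.$$
*So for fixed $p,\epsilon$ and $\eta\le\min(\epsilon,\frac12)$, if $N/\ln n$ is large enough, the release is $(1,\epsilon+\eta,e^{-N\beta(p,\epsilon)/(1+\eta)})$-private.*

*Proof.* Take a tilt of spread at least $\epsilon$, and keep only the values in $T$ and a pair witnessing the spread. Add a constant and rescale, so that $z(\bot)=1$ and the extreme values $v,v'$ satisfy $P_vz=e^\epsilon P_{v'}z$.

Let $\psi(t)$ be $\mathrm{Ent}$ of a variable that equals $1$ with probability $1-p$ and $t$ with probability $p$. This function is convex and nonnegative. By (1), $\mathrm{Ent}_{P_l}z\ge M_{x_l}\psi(z)$. Hence, for every value $x$,
$$P_vz\cdot\mathrm{cost}(z)\ge\sum_l\mathrm{Ent}_{P_l}z\ge NM_x\psi(z)\ge N\psi(M_xz)=N\,P_xz\cdot\mathrm{kl}(q_x\|p),$$
where $q_x=1-(1-p)/P_xz$. Take $x=v$ and $x=v'$. The infimum is positive because $q$ and $q'$ cannot both be close to $p$. The last claim is Theorem 4(a). □

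For example, let the rows be points on a torus of any dimension, and let the noise be uniform in a ball of radius $h$. The condition holds if every ball of radius $h$ contains at least $N$ rows.

The problem defining $I$ need not be convex. It can nevertheless be solved to the accuracy of Theorem 4.

**Theorem 9** *Fix $K\ge1$ and $\eta\in(0,\frac12]$. There is a polynomial-time algorithm that takes a table, a sanitizer with finite $\mathcal V,\mathcal Y$ and rational probabilities, and rationals $\eta\le\epsilon\le K$ and $1\le L\le KN$. It correctly asserts either that $I(\epsilon)\ge L$ or that $I(\epsilon-\eta)\le(1+\eta)L$.*

*Proof.* First test, by linear algebra, whether $(P_lh)^2\le C_1\|h\|^2/L$ for all $h$ and $l$. If not, Lemma 2 gives $I(K)<L$, and we assert the second statement. Otherwise compute vectors $r_l$ with $P_lh=\langle r_l,h\rangle$ and $\|r_l\|^2\le C_1/L$.

Suppose that $I(\epsilon)<L$. Let $\tilde z\le B$ be given by Lemma 1 with $\eta'=\eta/10$. By (2), $\|\tilde z\|^2\le5BL$. Fix a positive rational constant $\zeta\le\eta e^{-K}/80$. Start with $h=0$. While $|P_l(\tilde z-h)|>\zeta$ for some $l$, add $\pm(\zeta L/C_1)r_l$ to $h$, with the sign of that difference. Each step reduces $\|\tilde z-h\|^2$ by at least $\zeta^2L/C_1$, so there are at most $5BC_1/\zeta^2$ steps. We can therefore list $n^{O(1)}$ vectors $(a_l)$, without knowing $\tilde z$, one of which has $|P_l\tilde z-a_l|\le\zeta$ for all $l$. Discard those with an entry below $e^{-K}/4$.

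Fix rationals $\omega\in[e^{\epsilon-\eta/2},(1-\eta')e^\epsilon]$ and $\omega'\in(0,e^{-K}/2]$. For each listed vector and each pair $v,v'$, minimize the convex function $\sum_l\mathrm{Ent}_{P_l}z/a_l$ subject to
$$0\le z\le B,\qquad|P_lz-a_l|\le\zeta\ \ \text{for all }l,\qquad P_vz\ge\omega P_{v'}z,\qquad P_vz\ge\omega'.$$
The ellipsoid method [10] finds each minimum to within $\eta L/10$.

On the feasible set, the objective is within a factor $1\pm\eta/20$ of the cost. If $I(\epsilon)<L$, some minimum is at most $(1+\eta/5)L$. Conversely, a feasible point of value at most $(1+2\eta/5)L$ gives, after adding a small constant, a tilt of spread at least $\epsilon-\eta$ and cost at most $(1+\eta)L$. So we assert the second statement if some computed value is at most $(1+3\eta/10)L$, and the first otherwise. □

## 7 Future Work

Our proof needs $\ln\frac1\delta\ge C\ln n$ because its only initial bound on the energy is proportional to $n$. We do not know whether the formula holds as soon as $\ln\frac1\delta$ is large, whatever the size of the table. Reducing $C$ to a practical value is also open.

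When some outputs are rare, a single row can carry much of the cost of a tilt, and a sharp formula should have to account for the integrality of small counts.

Finally, agencies often choose top-coding levels and geographic thresholds after seeing the data. The rows are then no longer treated independently, and our argument does not apply as it stands.
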